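\documentclass[a4paper, 12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{ex}{Example}
\newtheorem{ct}{Remark}
\newtheorem{pp}{Theorem}
\newtheorem{dfn}{Definition}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exact growth rate of the least order of a stable stabilizing controller for plants with random complex poles and zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a stable stabilizing controller typically has to be. Our single-input single-output (SISO) plants have $q$ right half plane zeros, drawn in independent conjugate pairs from a fixed law. They also have a growing number of independent unstable pole pairs, whose law covers the region of the zeros. Both laws have bounded densities when mapped to the unit disk, and the plant order is polynomial in $q$. All these plants are strongly stabilizable. We prove that, with probability tending to one, the least order of a stable stabilizing controller is $e^{(\kappa+o(1))q}$. The constant $\kappa>0$ is given by an explicit variational formula in the Green energy of the law of the zeros. The best sensitivity peak attainable with a stable controller is doubly exponential, with the same rate. Designs that interpolate principal logarithms of the all-pass pole factor have a different exact rate $\kappa_0$, and $\kappa_0/2\le\kappa\le 3\kappa_0/4$. They are therefore exponentially far from optimal. The proof treats the branches of the logarithm as a random lattice and finds the length of the shortest vector in a dual problem.\\

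\noindent \textbf{Keywords}: SISO, strong stabilization, controller order, random plants, geometry of numbers
\end{abstract}

\section{Introduction}
A controller that is itself stable can be tested alone and left running while the loop is open. Stabilization by such a controller is called {\em strong}. Youla {\em et al.} \cite{youla} showed that it is possible exactly when the plant has the following property.

\begin{dfn} {\em A plant has the parity interlacing property (PIP) if any two of its zeros in $[0,\infty]$ enclose an even number of real poles.} \end{dfn}

The PIP says nothing about cost. If the controller may be unstable, its order never has to exceed that of the plant. Smith and Sondergeld \cite{smith} showed that no bound in terms of plant order holds for stable controllers, using complex zeros that approach the real axis. Ohta {\em et al.} \cite{ohta} gave norm and degree bounds for the underlying interpolation problem. G\"unde\c{s} and \"Ozbay \cite{gundes,ozbay} found low order designs under restrictions on the right half plane (RHP) zeros. Constructions for many zeros include that of Y\"ucesoy and \"Ozbay \cite{yucesoy} and the Real to Integers (RTI) method of Faruqi and Chatterjee \cite{rti}. RTI takes logarithms of the interpolation data, solves linear equations for some real exponents, and then tunes parameters until the exponents are integers. Its authors report that moderate integers typically suffice, on examples with up to four RHP zeros.

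This raises two questions. When there are many RHP zeros, is very high order the exception or the rule? And do designs based on logarithms come close to the least order?

We answer both for plants whose $q$ RHP zeros come in independent conjugate pairs with a law $\mu$. The unstable poles are also random pairs, spread over the region of the zeros, and their number grows, however slowly. Definition \ref{model} gives the full assumptions. With probability tending to one, the least order of a stable stabilizing controller is $e^{(\kappa+o(1))q}$, where
\begin{equation}\label{kappa}
\kappa=\sup_{0\ne\tau\le\mu}\ \frac{2I(\mu,\tau)+I(\tau,\tau)}{4|\tau|}.
\end{equation}
Here $I$ is the Green energy, $\tau$ runs over positive measures symmetric about the real axis, and $|\tau|$ is the mass of $\tau$. The zeros need not come anywhere near the real axis. We also find the exact rate for designs that use principal logarithms and the all-pass factorization, a class that contains RTI run in this way. That rate is at least $4\kappa/3$.

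Several ingredients are old. The freedom to change the branch of each logarithm is known from sensitivity minimization with stable controllers \cite{ganesh,gumussoy}, where the branches are found by search. Interpolating a root of the data and then taking a high power is used in \cite{yucesoy}. Green potentials are classical in interpolation theory \cite{saff}, and our counting argument is in the spirit of metric Diophantine approximation \cite{sprindzuk}. Our contribution is to determine how much the freedom of branches is worth. We know of no earlier exact growth rate for strong stabilization of random plants.

\section{Motivation for our approach}
Strong stabilization amounts to finding an analytic function $F$ for which $e^F$ takes prescribed values at the RHP zeros. The controller order is comparable to the size of $F$, up to polynomial factors. At each zero, $\re F$ is prescribed exactly, but $\im F$ is prescribed only modulo $2\pi$. The following rough count shows why this matters. It is not used in the proofs.

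\begin{ex}\label{rough} {\em Map the RHP to the unit disk, and suppose that the $q$ zeros lie within a very small distance $\varrho$ of the origin. Let $F=\sum F_kz^k$ with real $F_k$ of size up to $\varrho^{-tq}$. The $k^{\rm th}$ term can change the values at the zeros by about $\varrho^{\,k-tq}$.

If the branches are fixed in advance, there are $q$ real equations. We need $q$ effective terms, and so $t=1$.

If the branches are free, we spend the first $q/2$ terms on the real parts. The next $q/2$ terms move the imaginary parts through a long thin region of volume about
$$\prod_{q/2<k\le q}\varrho^{\,k-tq}.$$
We may hope to hit a prescribed point modulo $2\pi$ once this volume exceeds one. That happens at $t=3/4$.} \end{ex}

\begin{ct} {\em A thin region of large volume can miss a shifted lattice altogether. The main work below is to rule this out for random zeros. Also, a crowded subset of the zeros can be harder to serve than the whole set. This is why Eq.\ (\ref{kappa}) has a supremum.} \end{ct}

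\section{Background theory}
We use the variable $z=(s-1)/(s+1)$. The open RHP becomes the unit disk $\DD$, and $s=\infty$ becomes $z=1$. A function is called {\em real} if its Taylor coefficients are real. Plants and controllers are real, rational and proper.

Let the plant $P$ have no poles on the imaginary axis. We use the all-pass factorization
\begin{equation}\label{fact}
D(z)=\prod_{p}\frac{z-p}{1-\bar pz},\qquad N=PD,
\end{equation}
where $p$ runs over the poles of $P$ in $\DD$. A stable controller $C$ stabilizes $P$ if and only if
$$U=D+NC$$
has no zeros in the closed disk \cite{vidyasagar}. Clearly $U=D$ at the zeros of $N$. The sensitivity function is $1/(1+PC)=D/U$. Its {\em peak} is its maximum modulus on the unit circle, where $|D|=1$.

The Green function of $\DD$ and the Green energy of two measures are
$$g(z,w)=\ln\left|\frac{1-z\bar w}{z-w}\right|\ge0,\qquad I(\sigma,\tau)=\iint g(z,w)\,{\rm d}\sigma(z)\,{\rm d}\tau(w).$$
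We have $I(\sigma,\sigma)\ge0$ even for signed measures with bounded densities \cite{saff}. For a probability measure $\mu$ on $\DD$ with bounded density, put
\begin{equation}\label{kappa0}
G(z)=\int g(z,w)\,{\rm d}\mu(w),\qquad \kappa_0=\max G.
\end{equation}
The function $G$ is continuous on the closed disk, positive inside, zero on the circle, and harmonic off the support of $\mu$. So its maximum is attained on that support.

For $\zeta\in\DD$ let $v(\zeta)=(1,\zeta,\zeta^2,\dots)\in l^2$. For a finite set $Y\subset\DD$, let $\vol(Y)$ be the square root of the Gram determinant of the vectors $v(\zeta)$, $\zeta\in Y$. Equivalently, it is the norm of their exterior product. Cauchy's determinant formula gives
\begin{equation}\label{cauchy}
\vol(Y)=\prod_{\zeta\in Y}(1-|\zeta|^2)^{-1/2}\ \exp\Big(-\frac12\sum_{\zeta,w\in Y,\ \zeta\ne w}g(\zeta,w)\Big).
\end{equation}

Finally, let $\mathcal L$ be a full rank lattice in a Euclidean space of dimension $d$, and let $\lambda_1$ be the length of its shortest nonzero vector. Minkowski's theorem gives $\lambda_1\le\sqrt d\,(\det\mathcal L)^{1/d}$. Banaszczyk's transference theorem \cite{ban} says that every point of the space is within $d/(2\lambda_1)$ of the dual lattice. The dual lattice consists of the vectors whose inner products with all of $\mathcal L$ are integers.

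\section{Our new theory}
\subsection{The random plant and the main result}

\begin{dfn}\label{model} {\em Fix a number $A\ge1$ and probability measures $\mu,\nu$ on $\DD$ with bounded densities. Let $\mu$ be symmetric about the real axis. Assume that the density of $\nu$ is positive almost everywhere on some open set $\mathcal O\subset\DD$ with $\mu(\mathcal O)=1$.

Let $q=2n$, and let $\ell=\ell(q)\to\infty$ with $2\ell\le q^A$. Draw $z_1,\dots,z_n$ from $\mu$ and $p_1,\dots,p_\ell$ from $\nu$, all independently. A plant is {\em admissible} if its zeros in $\DD$ are the $z$'s and their conjugates, its poles in $\DD$ are the $p$'s and their conjugates, its order is at most $q^A$, and it has no finite poles or zeros on the imaginary axis.} \end{dfn}

The gain, the relative degree, and the left half plane poles and zeros are otherwise arbitrary. In terms of $s$, a bounded density on $\DD$ is a density that is $O((1+|s|)^{-4})$. Almost surely the listed points are distinct and not real, and then the PIP holds. We write
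$$Z=\{z_1,\bar z_1,\dots,z_n,\bar z_n\},\qquad B(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{1-\bar\zeta z},\qquad D(z_j)=e^{x_j+\ii\theta_j},$$
with $x_j<0$ and $-\pi<\theta_j\le\pi$. Note that $B(1)=D(1)=1$.

\begin{dfn} {\em A stable stabilizing controller is {\em principal} if $U=e^F$ for a real analytic $F$ on $\DD$ with $F(z_j)=x_j+\ii\theta_j$ for all $j$.} \end{dfn}

The linear equations of RTI impose exactly these values on $F$ when they are used with Eq.\ (\ref{fact}) and principal logarithms. The resulting controllers are principal, however the free parameters are tuned.

Let $\Omega$ be the least order of a stable stabilizing controller, and $\Omega_0$ the least order of a principal one. Let $H$ be the infimum of the sensitivity peak over stable stabilizing controllers of all orders.

\begin{pp}\label{main} {\em Assume Definition \ref{model}, and define $\kappa,\kappa_0$ by Eqs.\ (\ref{kappa}) and (\ref{kappa0}). For every $\epsilon>0$, with probability tending to one as $q\to\infty$, every admissible plant satisfies
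$$\left|\frac{\ln\Omega}{q}-\kappa\right|<\epsilon,\qquad \left|\frac{\ln\ln H}{q}-\kappa\right|<\epsilon,\qquad \left|\frac{\ln\Omega_0}{q}-\kappa_0\right|<\epsilon.$$
Moreover, $0<\kappa_0/2\le\kappa\le3\kappa_0/4$.} \end{pp}

The last assertion is easy. For $\tau\le\mu$ we have $I(\tau,\tau)\le I(\mu,\tau)=\int G\,{\rm d}\tau\le\kappa_0|\tau|$, which gives the upper bound. Restricting $\mu$ to the set where $G>\kappa_0-\epsilon$, and letting $\epsilon\to0$, gives the lower bound.

The rest of this section proves the three estimates. We take $q$ large throughout. Implied constants may depend on $\mu,\nu,A$ and $\epsilon$.

\subsection{Regular sets of zeros}
\begin{dfn} {\em Given a constant $c_0$ and a sequence $\epsilon_q\to0$, we call $Z$ {\em regular} if
\begin{enumerate}
\item[(R1)] its $q$ points are at least $q^{-2}$ from each other and from the unit circle;
\item[(R2)] $\sum_{w\in Z,\,w\ne\zeta}|\zeta-w|^{-1/4}\le c_0q$ for every $\zeta\in Z$; and
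\item[(R3)] $q^{-1}\sum_{\zeta\in Z}\delta_\zeta$ is within $\epsilon_q$ of $\mu$ in the Prokhorov metric.
\end{enumerate}} \end{dfn}

Let $J\subset\{1,\dots,n\}$. A {\em $J$-selection} is a subset of $Z$ that contains both $z_j$ and $\bar z_j$ for $j\in J$, and exactly one of them for $j\notin J$. Put
$$\Delta_J=\max\{\vol(Y): Y \mbox{ is a $J$-selection}\},\qquad \tau_J=\frac1q\sum_{j\in J}(\delta_{z_j}+\delta_{\bar z_j}).$$

\begin{pp}\label{reg} {\em We can choose $c_0$ and $\epsilon_q$ so that $Z$ is regular with probability tending to one. The following hold uniformly over regular $Z$.

(a) For $\zeta\in Z$ and $p\in\DD$,
$$\sum_{w\in Z,\,w\ne\zeta}g(\zeta,w)=qG(\zeta)+o(q),\quad |B'(\zeta)|=e^{-qG(\zeta)+o(q)},\quad |B(p)|\le e^{-qG(p)+o(q)}.$$

(b) Along any sequence for which $\tau_J\to\tau$ weakly,
$$\frac1{q^2}\ln\frac{\Delta_\emptyset}{\Delta_J}\to\frac{2I(\mu,\tau)+I(\tau,\tau)}{8},\qquad \frac{|J|}{q}\to\frac{|\tau|}2.$$

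(c) Uniformly in $J$, we have $\ln(\Delta_\emptyset/\Delta_J)\le\kappa q|J|+o(q^2)$.} \end{pp}

The proof uses standard potential theory and is given in Appendix \ref{app}.

\subsection{Weights on the zeros}
To measure how hard it is to interpolate on $Z$, we attach complex weights $\gamma=(\gamma_\zeta)_{\zeta\in Z}$ to its points. Define
$$M(\gamma)=(M_k)_{k\ge0}=\sum_{\zeta\in Z}\gamma_\zeta v(\zeta),\qquad \|\gamma\|_*=\|M(\gamma)\|_{l^2},\qquad |\gamma|_\infty=\max_\zeta|\gamma_\zeta|.$$
We identify a function $F=\sum F_kz^k$ with its coefficient sequence, and write $\|F\|$ for the $l^2$ norm. Then
\begin{equation}\label{pair}
\sum_{\zeta\in Z}\gamma_\zeta F(\zeta)=\sum_{k\ge0}M_kF_k.
\end{equation}

\begin{pp}\label{weights} {\em Let $Z$ be regular and $\gamma\neq0$.

(a) $|\gamma|_\infty\le e^{(\kappa_0+o(1))q}\,\|\gamma\|_*$.

(b) $\sum_{k\ge q^4}|M_k|\le\frac12\|\gamma\|_*$, and $\sum_{k\ge0}|M_k|\le2q^2\|\gamma\|_*$.

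(c) For each $\epsilon>0$ there is a $\delta>0$ such that, if $\|\gamma\|_*\le e^{-\epsilon q}|\gamma|_\infty$, then at least $\delta q$ points have $|\gamma_\zeta|\ge e^{-\epsilon q}|\gamma|_\infty$.} \end{pp}

\noindent {\bf Proof:} Let $|\gamma_\zeta|=|\gamma|_\infty$ and $\zeta\in Y\subset Z$. In Eq.\ (\ref{pair}), take for $F$ the product of the factors of $B$ that belong to $Y\setminus\{\zeta\}$. Since $\|F\|=1$ and $|F|\le1$,
\begin{equation}\label{test}
|\gamma|_\infty\exp\Big(-\sum_{w\in Y,\,w\ne\zeta}g(\zeta,w)\Big)\le\|\gamma\|_*+\sum_{w\notin Y}|\gamma_w|.
\end{equation}
Taking $Y=Z$ gives (a).

By (R1), the tail in (b) is at most $q^3e^{-q^2}|\gamma|_\infty$, and (a) makes this small enough. The first $q^4$ terms add up to at most $q^2\|\gamma\|_*$ by the Cauchy--Schwarz inequality.

For (c), let $Y$ be the set of points described there, and suppose $|Y|<\delta q$. We have $g(\zeta,w)^2\le\ln^2(2/|\zeta-w|)=O(|\zeta-w|^{-1/4})$. By (R2) and Cauchy--Schwarz, the sum in the exponent of Eq.\ (\ref{test}) is $O(\sqrt\delta\,q)$. For small $\delta$ it is at most $\epsilon q/2$. Then Eq.\ (\ref{test}) gives $e^{-\epsilon q/2}\le(q+1)e^{-\epsilon q}$, which is false for large $q$. $\blacksquare$

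\medskip
We call $\gamma$ {\em symmetric} if it puts a weight $\gamma_j=\alpha_j-\ii\beta_j$ at $z_j$ and the weight $\bar\gamma_j$ at $\bar z_j$, with $\alpha_j,\beta_j$ real. In that case
$$M(\gamma)=\sum_{j=1}^n(\alpha_ja_j+\beta_jb_j),\qquad a_j=2\re v(z_j),\quad b_j=2\im v(z_j).$$
The $q$ real vectors $a_j,b_j$ are linearly independent. For real $F$, Eq.\ (\ref{pair}) becomes
\begin{equation}\label{pair2}
2\sum_{j=1}^n\big(\alpha_j\re F(z_j)+\beta_j\im F(z_j)\big)=\sum_{k\ge0}M_kF_k.
\end{equation}
We call a symmetric $\gamma$ {\em integral} if every $\beta_j$ is an integer. For such weights, a change of branches does not alter the left side of Eq.\ (\ref{pair2}) modulo $2\pi$. The central quantity of the paper is
\begin{equation}\label{lambda}
\lambda=\min\{\|\gamma\|_*:\ \gamma\mbox{ integral},\ |\gamma|_\infty\ge1\}.
\end{equation}
We will show that $\lambda$ is about $e^{-\kappa q}$, and then that $\Omega$ is about $1/\lambda$.

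\subsection{The chance that given weights have small norm}
We now hold the weights fixed and let the zeros vary. We write $\mathbf 1_{\rm reg}$ for the indicator that $Z$ is regular.

\begin{pp}\label{ball} {\em Fix nonzero complex numbers $\gamma_1,\dots,\gamma_n$, a set $J$, and $\rho>0$. For the corresponding symmetric weights,
$$\mathbb E\Big[\mathbf 1_{\rm reg}\,\mathbf 1_{\{\|\gamma\|_*\le\rho\}}\,\Delta_J\Big]\le\frac{e^{O(q\ln q)}\,\rho^{\,n+|J|}}{\prod_{j\in J}|\gamma_j|^2\ \prod_{j\notin J}|\gamma_j|},$$
uniformly in these choices.} \end{pp}

\noindent {\bf Proof:} Put $d=n+|J|\le q$ and $L=q^4$, and let $\Pi$ be the denominator on the right. Consider
$$\Phi=\Big(\frac{M_k}{k}\Big)_{1\le k\le L},\qquad M_k=\sum_{j=1}^n(\gamma_jz_j^k+\bar\gamma_j\bar z_j^k).$$
As a function of the real and imaginary parts of the $z_j$, this is a polynomial map from $\RR^q$ to $\RR^L$ of degree at most $L$. If $v_L$ denotes the first $L$ entries of $v$, then
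$$\frac{\partial\Phi}{\partial z_j}=\gamma_jv_L(z_j),\qquad \frac{\partial\Phi}{\partial\bar z_j}=\bar\gamma_jv_L(\bar z_j).$$

Let $Z$ be regular. By Theorem \ref{weights}(b), truncation to $L$ entries keeps at least half the norm of any combination of the $v(\zeta)$. Take a $J$-selection of largest volume. The exterior product of the $d$ corresponding derivatives then has norm at least $2^{-d}\Pi\Delta_J$.

Each derivative is a combination of two real partial derivatives, with coefficients of modulus $1/2$. So this norm is at most the largest norm of an exterior product of $d$ real partial derivatives. Hence
\begin{equation}\label{minors}
\Pi\,\Delta_J\le2^d\sum|\mbox{minor}|,
\end{equation}
where the sum is over the $d\times d$ minors of the real Jacobian matrix of $\Phi$. There are at most $(Lq)^d$ of them.

Consider one minor, and freeze the $q-d$ coordinates that do not index its columns. The minor is now the Jacobian determinant of a polynomial map from $\RR^d$ to $\RR^d$. By B\'ezout's theorem, each value has at most $L^d$ nonsingular preimages. The set where $\|\gamma\|_*\le\rho$ is mapped into $[-\rho,\rho]^d$. By the change of variables formula, the integral of the absolute minor over that set is at most $L^d(2\rho)^d$.

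The frozen coordinates range over $[-1,1]$, and the joint density of the $z_j$ is at most $e^{O(q)}$. Integrating Eq.\ (\ref{minors}) completes the proof. $\blacksquare$

\subsection{The shortest integral weights}
Let $W_J$ be the volume of the parallelepiped spanned by all the $a_j$ and by the $b_j$ with $j\in J$. Expand each $a_j$ with $j\notin J$ as $v(z_j)+v(\bar z_j)$, and use $a_j\wedge b_j=2\ii\,v(z_j)\wedge v(\bar z_j)$ for $j\in J$. This gives
\begin{equation}\label{W}
W_J\le2^n\Delta_J.
\end{equation}

\begin{pp}\label{short} {\em As $q\to\infty$, $\ -q^{-1}\ln\lambda\to\kappa$ in probability.} \end{pp}

\noindent {\bf Proof:} Fix $0<\epsilon<1$, put $c=\kappa_0+4$, and let $e^{-(\kappa+3)q}\le\rho\le1$. We proceed in four steps.

\medskip
{\em Step 1: the average amount of short weights.} Let $\Gamma_J$ consist of the integral $\gamma$ such that
$$e^{-cq}\le|\gamma_j|\le e^{cq}\ \mbox{ for all }j,\qquad |\gamma_j|\ge e^{-2\epsilon q}\ \mbox{ for }j\in J,\qquad\beta_j=0\ \mbox{ for }j\notin J.$$
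On $\Gamma_J$ we use Lebesgue measure for the $\alpha$'s and counting measure for the $\beta$'s. Let $X_J$ be the measure of the set of $\gamma\in\Gamma_J$ with $\|\gamma\|_*\le2\rho$.

We integrate Theorem \ref{ball} over $\Gamma_J$. An index $j\notin J$ contributes $\int{\rm d}\alpha/|\alpha|=O(q)$. An index $j\in J$ contributes
$$\sum_\beta\int\frac{{\rm d}\alpha}{\alpha^2+\beta^2}\le2e^{2\epsilon q}+\sum_{0<|\beta|\le e^{cq}}\frac{\pi}{|\beta|}=O(e^{2\epsilon q}).$$
Therefore
\begin{equation}\label{mean}
\mathbb E\big[\mathbf 1_{\rm reg}\,\Delta_JX_J\big]\le e^{O(q\ln q)}\,\rho^{\,n+|J|}\,e^{2\epsilon q|J|}.
\end{equation}

{\em Step 2: one short vector gives many.} Suppose $Z$ is regular. Let $\gamma$ be integral, possibly zero, with $\|\gamma\|_*\le\rho$, and put
\begin{equation}\label{Jdef}
J=\{j:|\gamma_j|\ge e^{-\epsilon q}\}.
\end{equation}
Then $\beta_j=0$ for $j\notin J$. We claim that
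\begin{equation}\label{many}
X_J\ge e^{-O(q\ln q)}\,\rho^n/W_\emptyset.
\end{equation}

Choose $y$ uniformly from the ellipsoid $\{y\in\RR^n:\|\sum y_ja_j\|\le\rho\}$. Its volume is $\rho^n/W_\emptyset$ times that of the unit ball. The weights $\gamma'_j=\gamma_j+y_j$ are integral and have $\|\gamma'\|_*\le2\rho$. So it suffices to show that $\gamma'\in\Gamma_J$ with probability at least $1/2$.

Let $w_j$ be the maximum of $y_j$ on the ellipsoid. By (R1), $w_j\ge\rho/\|a_j\|\ge\rho/(2q)$. The variable $y_j/w_j$ is distributed like one coordinate of a uniform point of the unit ball, so its density is at most $n$. Consider the event
$$|\alpha_j+y_j|<\frac{\max(|\alpha_j|,w_j)}{2q^2}.$$
It is impossible if $w_j\le|\alpha_j|/2$. Otherwise it confines $y_j/w_j$ to an interval of length at most $2/q^2$, and so has probability at most $2n/q^2=1/(2n)$. Thus, with probability at least $1/2$, none of these $n$ events occurs. In that case $|\gamma_j'|\ge\max(|\gamma_j|,w_j)/(2q^2)$ for all $j$, which gives the lower bounds required in $\Gamma_J$. The upper bounds follow from Theorem \ref{weights}(a). This proves Eq.\ (\ref{many}).

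\medskip
{\em Step 3: $\lambda$ is not too small.} Take $\rho=e^{-(\kappa+3\epsilon)q}$. Let $E_J$ be the event that $Z$ is regular and some integral $\gamma$ satisfies $|\gamma|_\infty\ge1$, $\|\gamma\|_*\le\rho$ and Eq.\ (\ref{Jdef}). By Theorem \ref{weights}(c), $E_J$ is empty unless $|J|\ge\delta q/2$. On $E_J$, Eqs.\ (\ref{W}) and (\ref{many}) and Theorem \ref{reg}(c) give
$$\Delta_JX_J\ge\rho^n\,e^{-\kappa q|J|-o(q^2)}.$$
Comparing with Eq.\ (\ref{mean}), we find
$$\Pr(E_J)\le e^{-\epsilon q|J|+o(q^2)}\le e^{-\epsilon\delta q^2/2+o(q^2)}.$$
There are only $2^n$ sets $J$. Hence $\lambda>e^{-(\kappa+3\epsilon)q}$ with probability tending to one.

\medskip
{\em Step 4: $\lambda$ is not too large.} Use Steps 1 and 2 with $\gamma=0$, $J=\emptyset$ and $\rho=1$. They give $\mathbb E[\mathbf 1_{\rm reg}\Delta_\emptyset/W_\emptyset]\le e^{O(q\ln q)}$. By Markov's inequality, with probability tending to one,
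\begin{equation}\label{Wlow}
W_\emptyset\ge e^{-q^{3/2}}\Delta_\emptyset.
\end{equation}

Choose a symmetric $\tau=f\mu$, with $0\le f\le1$, for which the ratio in Eq.\ (\ref{kappa}) exceeds $\kappa-\epsilon$. Put each $j$ into $J$ with probability $f(z_j)$, independently. Then $\tau_J\to\tau$ in probability.

Project the vectors $b_j$, $j\in J$, onto the orthogonal complement of all the $a$'s. The projections generate a lattice of rank $|J|$ and determinant $W_J/W_\emptyset$. Each nonzero vector of this lattice is $M(\gamma)$ for an integral $\gamma$ with some $\beta_j\ne0$, and so has length at least $\lambda$. Minkowski's theorem and Eqs.\ (\ref{W}) and (\ref{Wlow}) give
$$\lambda\le\sqrt n\,\Big(2^ne^{q^{3/2}}\Delta_J/\Delta_\emptyset\Big)^{1/|J|}.$$
By Theorem \ref{reg}(b), this is below $e^{-(\kappa-\epsilon)q}$ with probability tending to one. $\blacksquare$

\subsection{Constructing the controllers}
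We first turn a logarithm into a controller, by taking a root and then a power.

\begin{pp}\label{build} {\em Let $Z$ be regular and $P$ admissible. Let $F$ lie in the real span of the $a_j$ and $b_j$, with $e^F=D$ on $Z$. Then there is a stable stabilizing controller whose order, and the logarithm of whose sensitivity peak, are at most $q^{O(1)}(1+\|F\|)$. Its function $U$ has a real analytic logarithm that agrees with $F$ on $Z$.} \end{pp}

\noindent {\bf Proof:} The function $F$ is a combination of the fractions $1/(1-\zeta z)$, $\zeta\in Z$. So $\tilde F=F-F(1)B$ is real and rational of degree at most $q$. It agrees with $F$ on $Z$ and vanishes at $1$. By Theorem \ref{weights}(b), $|\tilde F|\le R$ on the closed disk, where $R=1+\lfloor4q^2\|F\|\rfloor$.

The sum $\sum_{k\le q^2}(\tilde F/R)^k/k!$ differs from $e^{\tilde F/R}$ by at most $1/(q^2)!$ on the closed disk. Add to it the real polynomial of degree at most $q$ that removes this error on $Z\cup\{1\}$. By (R1) and Lagrange's formula, that polynomial is bounded on the disk by $(q+1)(2q^2)^q/(q^2)!$, which tends to zero. We obtain a real rational $V$, of degree at most $q^3+q$, with
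$$V=e^{\tilde F/R}\ \mbox{ on }Z\cup\{1\},\qquad |Ve^{-\tilde F/R}-1|\le\tfrac12\ \mbox{ on the closed disk}.$$
Thus $V^R=D$ on $Z\cup\{1\}$, and $|V^R|\ge e^{-2R}$. Also, $V^R$ has a real logarithm that agrees with $F$ on $Z$.

Let $d$ be the relative degree of $P$. For $\eta>0$ put
$$C=\frac{V^R-D}{N\,(1+\eta s)^d},\qquad\mbox{so that}\qquad U=D+\frac{V^R-D}{(1+\eta s)^d}.$$
This $C$ is proper and stable, and its order is at most $R(q^3+q)+O(q^A)$. Since $V^R-D$ vanishes at $s=\infty$, we have $U\to V^R$ uniformly on the closed RHP as $\eta\to0$. Choose $\eta$ so that $|U/V^R-1|\le1/2$ there. Then $C$ stabilizes $P$, and the sensitivity peak is at most $2e^{2R}$. Since $U/V^R=1$ on $Z$, the values of the logarithm on $Z$ are unchanged. $\blacksquare$

\medskip
\noindent {\bf Proof of the upper bounds in Theorem \ref{main}:} With probability tending to one, $Z$ is regular and every pole in $\DD$ is at least $q^{-A-1}$ from $Z$. Then
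\begin{equation}\label{xj}
|x_j|\le q^{A+1}\quad\mbox{for all }j.
\end{equation}

We first match the real parts. Let $F^{(1)}=\sum\alpha_ja_j$ solve $\langle F^{(1)},a_j\rangle=2x_j$ for all $j$. Every real multiple of real symmetric weights is integral, so Eq.\ (\ref{lambda}) gives $\max|\alpha_j|\le\|F^{(1)}\|/\lambda$. Since $\|F^{(1)}\|^2=2\sum\alpha_jx_j$, we get $\|F^{(1)}\|\le q^{A+2}/\lambda$.

Next we match the imaginary parts modulo $2\pi$. Let $b_1',\dots,b_n'$ be the projections of the $b_j$ onto the orthogonal complement of the $a$'s. They generate a lattice with no nonzero vector shorter than $\lambda$. The vectors $F^{(2)}$ in their span that satisfy
$$\langle F^{(2)},b_j'\rangle\in2\theta_j-\langle F^{(1)},b_j\rangle+4\pi\ZZ,\qquad1\le j\le n,$$
form a translate of $4\pi$ times the dual lattice. By Banaszczyk's theorem, one of them has norm at most $2\pi n/\lambda$.

The sum $F=F^{(1)}+F^{(2)}$ satisfies $e^F=D$ on $Z$ and $\|F\|\le q^{O(1)}/\lambda$. Theorems \ref{short} and \ref{build} give the upper bounds on $\Omega$ and $H$.

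For $\Omega_0$, choose the symmetric $\gamma$ for which $F=M(\gamma)$ has $F(z_j)=x_j+\ii\theta_j$ for all $j$. By Eq.\ (\ref{pair}), $\|F\|^2\le q^{O(1)}|\gamma|_\infty$. Theorem \ref{weights}(a) then gives $\|F\|\le e^{(\kappa_0+o(1))q}$, and Theorem \ref{build} supplies a principal controller. $\blacksquare$

\begin{ct} {\em Choosing the best branches above is a closest vector problem in a lattice. The poles were used only through Eq.\ (\ref{xj}), so the upper bounds do not need the assumption involving $\mathcal O$.} \end{ct}

\subsection{No controller does better}
For symmetric weights, define
$$\Theta=2\sum_{j=1}^n(\alpha_jx_j+\beta_j\theta_j).$$
To get lower bounds from Eq.\ (\ref{pair2}), we must know that $\Theta$ is not extremely close to $2\pi\ZZ$. Here we use the randomness of the poles.

\begin{pp}\label{anti} {\em Fix $0<\epsilon<1$. Fix a regular $Z$ and symmetric weights with $|\gamma|_\infty\ge1$ and $\|\gamma\|_*\le e^{-\epsilon q}$. Then the probability over the poles that $\dist(\Theta,2\pi\ZZ)\le e^{-5\epsilon q}$ tends to zero, uniformly in $Z$ and $\gamma$.} \end{pp}

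\noindent {\bf Proof:} Regard $\Theta$ as a function of one of the sampled poles $p$, with the other pairs fixed. Away from jumps of the $\theta_j$, it is locally a constant plus
$$2\re\sum_{\zeta\in Z}\gamma_\zeta\log\frac{\zeta-p}{1-p\zeta}.$$
Its horizontal and vertical derivatives are $2\re r(p)$ and $-2\im r(p)$, where
$$r(p)=\sum_{\zeta\in Z}\gamma_\zeta\Big(\frac1{p-\zeta}+\frac{\zeta}{1-p\zeta}\Big).$$
Let $\mathcal A=\{p\in\DD:|r(p)|\ge e^{-4\epsilon q}\}$. We first show that $\nu(\mathcal A)$ is bounded below.

By Theorem \ref{weights}(c), at least $\delta q$ points have $|\gamma_\zeta|\ge e^{-\epsilon q}$. Choose a compact $K\subset\mathcal O$ whose interior has $\mu$-measure above $1-\delta/2$. By (R3), one of those points, say $\zeta$, lies in $K$. Choose a radius $t>0$, independent of $q$, such that every disk of radius $t$ centered in $K$ lies in $\mathcal O$ and $G$ varies on it by at most $\epsilon/2$.

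The function $Br$ is analytic on the closed unit disk. On the circle, $|Br|=|r|\le2\sum|M_k|\le1$ by Theorem \ref{weights}(b). So $u=-q^{-1}\ln|Br|$ is nonnegative and superharmonic. The value of $Br$ at $\zeta$ is $\gamma_\zeta B'(\zeta)$, and hence $u(\zeta)\le G(\zeta)+2\epsilon$ by Theorem \ref{reg}(a). The same bound holds for the mean of $u$ over the disk of radius $t$ about $\zeta$. By Markov's inequality, $u\le G(\zeta)+3\epsilon$ on at least the fraction $\epsilon/(\kappa_0+3\epsilon)$ of that disk. At such points, Theorem \ref{reg}(a) gives
$$q^{-1}\ln|r(p)|\ge G(p)-o(1)-G(\zeta)-3\epsilon\ge-4\epsilon.$$
So the area of $\mathcal A\cap\mathcal O$ is bounded below. Since $\nu$ has positive density almost everywhere on $\mathcal O$, we get $\nu(\mathcal A)\ge c_1$ for a constant $c_1>0$.

Now put $\eta=e^{-5\epsilon q}$. We bound the area of the set of $p\in\mathcal A$ with $\dist(\Theta,2\pi\ZZ)\le\eta$. On $\mathcal A$, at least one of $2|\re r|$ and $2|\im r|$ is at least $e^{-4\epsilon q}$. We treat the first case with horizontal lines. The second is the same with vertical lines.

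On a horizontal chord of $\DD$ that misses $Z$, each $D(z_j)$ is a nonvanishing rational function of the coordinate, of degree at most two. So each $\theta_j$ jumps at most four times. Also, $\re r$ is a rational function of degree $O(q)$. The part of the chord where $2|\re r|\ge e^{-4\epsilon q}$ therefore splits into $O(q)$ intervals on which $\Theta$ is smooth, with a monotone derivative of constant sign.

Traverse one such interval in the direction of increasing $|\Theta'|$. The first visit of $\Theta$ to the $\eta$-neighborhood of $2\pi\ZZ$ occupies a length at most $2\eta e^{4\epsilon q}$. Each later visit follows the crossing of a gap of width $2\pi-2\eta$ at no greater speed, so its length is at most $\eta$ times that of the crossing. The total length is $O(\eta e^{4\epsilon q})$. Hence the area in question is $O(qe^{-\epsilon q})$.

Either none of $p_1,\dots,p_\ell$ lies in $\mathcal A$, or at least one does. So the probability in the theorem is at most $(1-c_1)^\ell+O(\ell qe^{-\epsilon q})$, which tends to zero. $\blacksquare$

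\medskip
\noindent {\bf Proof of the lower bounds in Theorem \ref{main}:} We may assume that $Z$ is regular and that Eq.\ (\ref{xj}) holds. Let $C$ be any stable stabilizing controller. Then $\pm U=e^F$, with $F$ real and analytic on the closed disk, and
$$\re F(z_j)=x_j,\qquad\im F(z_j)\in\theta_j+\pi\ZZ.$$
Put $T=\sup_k|F_k|$. We bound $T$ in terms of the order and of the sensitivity peak.

If $U$ has degree $m$, it is a constant times at most $2m$ factors $(1-wz)^{\pm1}$ with $|w|<1$. So $|F_k|\le2m$ for $k\ge1$. Evaluating at $z_1$ gives $|F_0|\le|x_1|+2mq^2$. Since $m$ exceeds the order of $C$ by at most $O(q^A)$,
\begin{equation}\label{T1}
T\le q^{O(1)}\,(1+\mbox{order of }C).
\end{equation}
If the sensitivity peak is $e^h$, then $h+\re F\ge0$ on the disk. In particular $h\ge-x_1>0$. Harnack's inequality at $z_1$ gives $0\le h+F_0\le2q^2h$. Carath\'eodory's coefficient inequality gives $|F_k|\le2(h+F_0)$ for $k\ge1$. Hence
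\begin{equation}\label{T2}
T\le4q^2h.
\end{equation}

Fix a small $\epsilon>0$, and let $\gamma$ attain the minimum in Eq.\ (\ref{lambda}). It depends only on the zeros. By Theorem \ref{short} we may assume $\lambda\le e^{-(\kappa-\epsilon)q}\le e^{-\epsilon q}$. Since $\gamma$ is integral, the left side of Eq.\ (\ref{pair2}) lies in $\Theta+2\pi\ZZ$. By Theorems \ref{anti} and \ref{weights}(b), with probability tending to one,
$$e^{-5\epsilon q}\le\dist(\Theta,2\pi\ZZ)\le2q^2\lambda T$$
for all admissible plants and all such controllers at once. So $T\ge e^{(\kappa-7\epsilon)q}$. Equations (\ref{T1}) and (\ref{T2}) give the lower bounds on $\Omega$ and $H$.

For $\Omega_0$, use the symmetric weights $\gamma_\zeta=b/B'(\zeta)$, where $b=\min_{\zeta\in Z}|B'(\zeta)|$. They have $|\gamma|_\infty=1$. By the residue theorem,
$$M_k=\frac{b}{2\pi\ii}\oint_{|z|=1}\frac{z^k}{B(z)}\,{\rm d}z,$$
so $\|\gamma\|_*\le b$ by Bessel's inequality. By (R3), $Z$ has points approaching a maximum point of $G$. Thus $b=e^{-(\kappa_0+o(1))q}$ by Theorem \ref{reg}(a). For a principal controller the left side of Eq.\ (\ref{pair2}) equals $\Theta$ exactly. Theorem \ref{anti} gives $e^{-5\epsilon q}\le|\Theta|\le2q^2bT$ with probability tending to one, and Eq.\ (\ref{T1}) completes the proof. $\blacksquare$

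\section{Examples}
Equation (\ref{kappa}) is easy to evaluate when the density of $\mu$ is a nonincreasing function of $|z|$. Among measures $\tau\le\mu$ of mass $t$, a best one is then the restriction $\tau_t$ of $\mu$ to a centered disk.

To see this, replace $\tau$ by its symmetric decreasing rearrangement, which is still at most $\mu$. This cannot decrease $\int G\,{\rm d}\tau$. By the Riesz rearrangement inequality \cite{lieb}, it cannot decrease the part of $I(\tau,\tau)$ that comes from $-\ln|z-w|$. The remaining part is $-\sum_{k\ge1}|\int z^k{\rm d}\tau|^2/k$, which rises to zero. For radial measures, $g$ averages to $-\ln\max(|z|,|w|)$, so moving mass inward can only increase both energies.

In both examples below we take $\nu=\mu$.

\begin{ex} Zeros spread over a disk. \end{ex}
Let $\mu$ be uniform on $|z|<e^{-h}$, where $h\ge0$. Then $\kappa_0=h+\frac12$, and
$$I(\mu,\tau_t)=t\Big(h+\frac12-\frac t4\Big),\qquad I(\tau_t,\tau_t)=t^2\Big(h+\frac14-\frac{\ln t}2\Big).$$
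The best mass is $t=\min(1,e^{2h-3/2})$, and
$$\kappa=\begin{cases}\dfrac h2+\dfrac14+\dfrac{e^{2h-3/2}}8,&h\le\dfrac34,\\[3mm]\dfrac{3h}4+\dfrac3{16},&h\ge\dfrac34.\end{cases}$$
As $h\to\infty$ we have $\kappa/\kappa_0\to3/4$. This confirms Example \ref{rough} and shows that the constant $3/4$ in Theorem \ref{main} is sharp.

For $h=\ln3$, the zeros fill the disk in the $s$ plane whose diameter is $[\frac12,2]$. Here $e^\kappa\approx2.75$ and $e^{\kappa_0}\approx4.95$. These are the growth factors per zero for the best controller and the best principal controller. $\blacksquare$

\begin{ex} Zeros spread over the whole RHP. \end{ex}
Let the zeros be uniform on the right half of the Riemann sphere. The density of $\mu$ is $(2/\pi)(1+|z|^2)^{-2}$, and $G(z)=\ln\big(2/(1+|z|^2)\big)$. So $\kappa_0=\ln2$, and principal controllers need order $2^{q+o(q)}$. The optimal rate is
$$\kappa=\max_{0<t\le1}\ \frac1t\int_0^t\Big(\frac12\ln(2-x)+\frac x4\ln\frac{2-x}{x}\Big){\rm d}x\approx0.393,$$
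which is a growth factor of about $1.48$ per zero. The maximum occurs near $t=0.31$, so the hardest subset contains about a third of the zeros. $\blacksquare$

\section{Conclusions}
For the random plants of Definition \ref{model}, a stable stabilizing controller exists almost surely, but its order is typically exponential in the number of RHP zeros. The exact rate depends only on the law of those zeros. Accepting a still higher order does not avoid a doubly exponential sensitivity peak. These conclusions hold for every relative degree and every design method.

The branches of the logarithm, which look like a minor choice in RTI, account for between a quarter and a half of the exponent. With the all-pass factorization and principal branches, no tuning of continuous parameters recovers this loss. Solving a closest vector problem does.

The results are asymptotic, and we have not estimated the speed of convergence. We have not treated real RHP zeros, or dependent zeros such as those of random polynomials. When the unstable poles stay away from the zeros, our upper bounds still hold, but we have not determined the exact rate.

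\appendix
\section{Proof of Theorem \ref{reg}}
\label{app}
We begin with the probability of regularity. Since $\mu$ has a bounded density, points from two given pairs are within $q^{-2}$ of each other with probability $O(q^{-4})$. A given point is that close to its conjugate, or to the circle, with probability $O(q^{-2})$. So (R1) fails with probability $O(1/q)$.

Given $z_j$, the variables $|z_j-z_k|^{-1/4}+|z_j-\bar z_k|^{-1/4}$, $k\ne j$, are independent and have uniformly bounded fourth moments. Their sum has mean $O(q)$, and exceeds its mean by $q$ with probability $O(q^{-2})$. Under (R1), the term for $\bar z_j$ is at most $q^{1/2}$. A union bound gives (R2) for a suitable $c_0$. The law of large numbers gives (R3) if $\epsilon_q$ tends to zero slowly enough.

For (a), let $g_t$ be $g$ multiplied by a continuous cutoff with values in $[0,1]$, equal to $0$ for $|z-w|\le t/2$ and to $1$ for $|z-w|\ge t$. Then $g_t$ is continuous for $z,w$ in the closed disk, and
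$$0\le g-g_t\le\omega(t)\,|z-w|^{-1/4},\qquad\omega(t)=\sup_{0<x\le t}x^{1/4}\ln(2/x).$$
Here $\omega(t)\to0$ as $t\to0$. By (R3), $q^{-1}\sum_{w\in Z}g_t(p,w)$ tends to $\int g_t(p,w)\,{\rm d}\mu(w)$ uniformly in $p$. This integral is within $O(\omega(t))$ of $G(p)$.

Since $-\ln|B(p)|=\sum_{w\in Z}g(p,w)$ and $g\ge g_t$, the bound on $|B(p)|$ follows. For $\zeta\in Z$, (R2) shows that replacing $g_t$ by $g$ changes $q^{-1}\sum_{w\ne\zeta}g_t(\zeta,w)$ by at most $c_0\omega(t)$. This gives the first estimate in (a). The second follows from (R1) and the identity
$$(1-|\zeta|^2)\,|B'(\zeta)|=\exp\Big(-\sum_{w\ne\zeta}g(\zeta,w)\Big).$$

For (b), suppose that sets $Y\subset Z$ satisfy $q^{-1}\sum_{\zeta\in Y}\delta_\zeta\to\sigma$. Then $\sigma\le\mu$. The same cutoff argument, with Eq.\ (\ref{cauchy}) and (R1), gives
$$q^{-2}\ln\vol(Y)\to-\tfrac12I(\sigma,\sigma).$$
If the sets are $J$-selections and $\tau_J\to\tau$, then $\sigma+\bar\sigma=\mu+\tau$, where $\bar\sigma$ is the mirror image of $\sigma$. We have $I(\bar\sigma,\bar\sigma)=I(\sigma,\sigma)$ and $I(\sigma-\bar\sigma,\sigma-\bar\sigma)\ge0$. Therefore
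$$I(\sigma,\sigma)\ge\tfrac14I(\mu+\tau,\mu+\tau).$$
Equality holds for $\sigma=(\mu+\tau)/2$. This limit is reached by suitable selections: choose between $z_j$ and $\bar z_j$ by a fair coin for each $j\notin J$, and apply the law of large numbers. Every sequence of selections has a weakly convergent subsequence, so
$$q^{-2}\ln\Delta_J\to-\tfrac18I(\mu+\tau,\mu+\tau).$$
Subtracting this from the case $J=\emptyset$ gives the first limit in (b). The second holds because $|\tau_J|=2|J|/q$.

Finally, if (c) failed, it would fail by a fixed multiple of $q^2$ along a sequence on which $\tau_J$ converges. The limit $\tau$ is symmetric and at most $\mu$. By (b), we would have $2I(\mu,\tau)+I(\tau,\tau)>4\kappa|\tau|$. This is impossible for $\tau=0$, and otherwise contradicts Eq.\ (\ref{kappa}). $\blacksquare$

\end{document}
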